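# Delay Learning at Full Capacity for Spiking Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many random spike patterns a spiking neuron can store by adjusting its transmission delays, and we give a learning rule that reaches this number. For $n$ inputs, with spike times and delays ranging over $K=n^\alpha$ pulse widths, $0<\alpha<1$, the capacity is $(1+o(1))\,n\log_2K$. The rule leaves the weights fixed, sets each delay once, and takes time linear in the size of the data. The matching upper bound holds for real-valued delays, even if weights of subpolynomial range are adjustable as well. Thus almost every bit of a delay can be used for storage efficiently, although delay learning is NP-hard in the worst case.

## 1. Introduction and Definitions

Bounds on the VC dimension suggest that the delays of a spiking neuron are worth more than the weights of a threshold gate. Maass and Schmitt [12] showed that one neuron with $n$ programmable delays has VC dimension $\Theta(n\log n)$. For networks with $C$ connections and depth $D$, Schmitt [14] proved the bound $O(CD\log(CD))$ and showed that delays alone can yield $\Omega(CD)$. These results leave open whether the advantage can be put to use. The lower bounds concern specially constructed inputs, and the one for networks needs delays whose precision grows with the depth. Moreover, fitting delays to given examples is NP-hard already for one neuron [12, 15].

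We answer this question for a single neuron on random inputs, the setting in which a threshold gate stores $2n$ patterns [3]. If each delay takes one of $K$ values, then about $n\log_2K$ random labels is the most that can be stored. We show that a linear-time rule stores any fixed fraction less than one of this number, without a single error. The rule is local: a connection needs only its own spike times and one feedback signal per pattern. We also show that real-valued delays and adjustable weights of subpolynomial range do not increase the leading term.

To our knowledge, no efficient rule for a spiking neuron had been proved to store a superlinear number of random patterns. Delay learning has been studied in simulations, for instance in [7, 8]. For learning the weights of a related model, the tempotron, Rubin, Monasson and Sompolinsky [13] predicted a capacity of $\frac12\log_2\ln K$ patterns per connection, which is exponentially smaller than the value obtained here. For discrete weights, Baldassi, Braunstein and Zecchina [1] found by methods of statistical physics that the information bound is saturated, and they came close to it numerically.

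Our rule draws on several earlier ideas. Choosing one of many random vectors at a time, with coefficients graded in advance, is the encoding method for sparse regression codes [17]. The random choice we make is a likelihood encoder [16], and it is analyzed like the high-temperature phase of the random energy model [4]. Steering margins along a diffusion has been used for perceptrons [5]; the drift we use is Föllmer's (see [11]). The removal of the last errors with shrinking blocks of fresh connections follows Kim and Roche [9].

The neuron model is that of [12, 14]. A *spiking neuron* with $n$ connections has weights $w_i\in\mathbb R$, delays $d_i\ge0$ and a threshold $\theta$. An input *pattern* $x\in\mathbb R^n$ lists the firing times of the input nodes. The $i$-th spike *arrives* at time $x_i+d_i$ and causes a rectangular pulse of length 1, so that the *membrane potential* is
$$P(t)=\sum_{i=1}^n w_i\,\mathbf 1[\,t-1<x_i+d_i\le t\,].$$
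The output is $+1$ if the neuron *fires*, that is, if $P(t)\ge\theta$ for some $t$. Otherwise it is $-1$.

A *random pattern* is uniformly distributed on $[0,K]^n$, where $K=K(n)\le n$ is an integer. We consider independent random patterns $x^1,\dots,x^m$ with labels $y_1,\dots,y_m\in\{-1,+1\}$. *Random labels* are uniform and independent of everything else. A neuron *stores* the patterns if its output on $x^\mu$ is $y_\mu$ for all $\mu$. The *capacity* of a class of neurons is the largest $m$ such that, with probability at least $1/2$, some member stores $m$ randomly labeled random patterns.

All limits refer to $n\to\infty$, and *with high probability* means with probability tending to 1. We write $\Gamma$ for the set of multiples of $n^{-5}$ in $[0,2K+1]$. We use Bernstein's inequality in its martingale form [6]. If the terms of a sum are bounded by $\beta$ and their conditional variances add up to at most $V$, then with probability at least $1-n^{-9}$ the sum differs from the sum of the conditional means by $O(\sqrt{V\ln n}+\beta\ln n)$.

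## 2. Upper Bounds

For integer delays and fixed weights, counting gives an upper bound at once. In this section we show that the same bound holds asymptotically for real parameters.

**Theorem 1** *Let $0<\alpha<1$, $\eta>0$, $K=\lfloor n^\alpha\rfloor$ and $R=n^{o(1)}$. There is a constant $\zeta>0$ such that the following holds with high probability for $m=\lceil(1+\eta)n\log_2K\rceil$ randomly labeled random patterns. Every spiking neuron with delays in $[0,K]$, weights satisfying $1\le|w_i|\le R$, and arbitrary threshold errs on at least $\zeta m$ patterns.*

We need two known facts. First, $H\ge k$ affine functions on $\mathbb R^k$ have at most $(2eH/k)^k$ sign vectors. As in [12, 14], this is applied twice. Comparisons among the endpoints of the pulses and of a time interval determine which sets of pulses overlap in that interval. Comparing the weights of these sets with $\theta$ then decides whether the threshold is reached. Hence, on $M\ge2$ patterns, neurons with $k$ connections observed during a variable interval produce at most
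$$(Mk)^{O(k)}\tag{1}$$
output vectors.

Second, let $S$ be a sum of $n$ independent centered random vectors of dimension at most $n^7$. Suppose that their coordinates are bounded by $\beta$ and that $1/2\le\operatorname{Var}S_t\le R^2$ for each coordinate $t$. Then for all reals $z_t$ and all $\gamma>0$,
$$\Pr\Big(\big|\max_t(S_t-z_t)\big|\le\gamma\Big)=O\Big(\gamma\sqrt{\ln n}+(R^4\beta^2\ln^7n)^{1/6}\Big).\tag{2}$$
This combines the central limit theorem for hyperrectangles [2, Proposition 2.1, with $B_n=2R^2\beta\sqrt n$] and Nazarov's inequality [2, Lemma A.1].

**Proof of Theorem 1.** We construct a short list of vectors, depending only on the patterns, such that the output vector of every neuron is close to a member of the list. While many pulses overlap, the parameters can be rounded coarsely. While few overlap, we count the behaviours directly.

Fix $0<\zeta<(1-\alpha)/2$ and put $\delta=n^{-\zeta}$. Apart from neurons with constant output, we may assume $0<\theta\le Rn$. Let $B_i(t)$ indicate that the $i$-th pulse is present at time $t$, and let $A(t)=\sum_i\mathbb EB_i(t)$. We have
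$$K\,\mathbb EB_i(t)=\max\{0,\min\{1,\;t-d_i,\;d_i+K+1-t\}\}.$$
Thus $A$ is continuous, nondecreasing up to $K$, concave on $[K,K+1]$ and nonincreasing afterwards. Also $A(K+\frac12)\ge n/(2K)>n^\zeta$. Therefore $J=\{t:A(t)\ge n^\zeta\}$ is an interval $[t_1,t_2]$ around $K+\frac12$. Writing $r_i=\max\{0,\min\{1,t-d_i\}\}$, we note that
$$\sum_i r_i\le2KA(t)\qquad\text{for }t\le K+\tfrac12.\tag{3}$$
Times after $K+\frac12$ are treated symmetrically throughout.

*Rounding.* Sort the delays and cut the sorted sequence into classes. Within a class the delays are to differ by at most $\delta$, and their ranks, counted from either end, by a factor of at most $1+\delta$. This takes $K/\delta+O(\delta^{-1}\ln n)\le2K/\delta$ classes. Replace each delay by a representative from its class, and round the representatives to multiples of $1/n$. Round the weights to multiples of $\delta$. A tilde marks quantities computed from the new parameters. We claim that
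$$\sum_i\Pr\big(B_i(t)\ne\tilde B_i(t)\big)\le13\,\delta A(t)\qquad\text{for }t\in J.\tag{4}$$

Let $t\le K+\frac12$, and consider first the passage to representatives. If $r_i\ge\frac12$, the $i$-th probability is at most $2\delta/K\le4\delta r_i/K$. Otherwise it equals $|r_i-\tilde r_i|/K$. For $z>0$, the set $\{i:r_i>z\}$ is an initial segment of the sorted sequence, of length $k$ say. It differs from $\{i:\tilde r_i>z\}$ only within a class containing both ranks $k$ and $k+1$, and such a class has at most $2\delta k$ members. Integration over $z$ gives $\sum_i|r_i-\tilde r_i|\le2\delta\sum_ir_i$. By (3), the total so far is at most $12\delta A(t)$. Rounding the representatives adds at most $2/K\le\delta A(t)$. This proves (4).

It follows that $\Delta(t)=P(t)-\tilde P(t)$ has variance $O(R^2\delta A(t))$ for $t\in J$. The function $\mathbb E\Delta(t)-\theta$ has total variation $O(Rn/K)$. On $\Gamma$ it is therefore within 2 of an integer-valued function $c(t)$ with $O(Rn/K)$ jumps. By Bernstein's inequality, a random pattern satisfies with high probability
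$$|\tilde P(t)+c(t)-(P(t)-\theta)|\le n^{-\zeta/3}\sqrt{A(t)}\qquad\text{for all }t\in\Gamma\cap J.$$
With high probability the endpoints of the pulses and of $J$ are also more than $n^{-5}$ apart. Then every value of $P$ on $J$ is taken on $\Gamma\cap J$.

Let $f(x)$ indicate that $P$ reaches $\theta$ in $J$. Let $g(x)$ indicate that $\tilde P(t)+c(t)\ge0$ for some $t\in\Gamma\cap J$. Apply (2) to $S_t=(P(t)-\mathbb EP(t))/\sqrt{A(t)}$, $t\in\Gamma\cap J$, with $\beta=Rn^{-\zeta/2}$ and $\gamma=n^{-\zeta/3}$. We obtain
$$\Pr(f\ne g)\le p,$$
where $p=o(1)$ does not depend on the neuron. We may take $p\ge1/\ln n$.

The function $g$ is specified by the class and rounded weight of each connection, together with the representatives, $c$ and $\Gamma\cap J$. The last three items admit $2^{o(n)}$ choices. Hence there are at most $(Kn^{3\zeta})^n$ functions $g$.

*Passing to the sample.* We show that with high probability none of the sets $\{f\ne g\}$ contains $\zeta m$ of the $m$ patterns. Draw $m\lceil1/p\rceil$ further patterns. A set of probability at most $p$ contains at most $4m$ of them with probability at least $1/2$. So, at the cost of a factor 2, it suffices to consider sets containing at most $5m$ points of the combined sample.

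By (1), the sets $\{f\neq g\}$ have $n^{O(n)}=2^{O(m)}$ different intersections with the combined sample. The original patterns form a random $m$-element subset of it. A given intersection of size at most $5m$ therefore contains at least $\zeta m$ of them with probability at most $2^m(5p)^{\zeta m}$. As $p\to0$, the union bound tends to 0.

*The times outside $J$.* Call connection $i$ *early* if $d_i\le t_1-1$. By (3) at $t=t_1$, there are at most $2Kn^\zeta$ early connections. No other pulse is present before $t_1-1$. By (1), firing before $t_1-1$ thus gives $2^{o(n)}$ output vectors, including the choice of the early connections.

Call a pair $(i,\mu)$ *involved* if the $i$-th pulse of pattern $\mu$ meets $[t_1-1,t_1]$. This confines $x_i^\mu$ to a subinterval of $[0,K]$ of length at most $2r_i$, where $r_i$ is taken at $t_1$. By Chernoff's bound and a union bound over intervals with endpoints in $\Gamma$, with high probability no interval of any length $\ell$ contains more than $2m\ell/K+\ln^2n$ of the values $x_i^1,\dots,x_i^m$, for any $i$. In that case (3) shows that every neuron has at most $9mn^\zeta$ involved pairs.

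If $i$ is not early, its involved patterns are those with the smallest values $x_i^\mu$, so they are determined by their number. If $i$ is early, they are determined by two ranks. The number of possible sets of involved pairs is therefore at most
$$2^{o(n)}\binom{\lceil 9mn^\zeta\rceil+n}{n}\le n^{(\zeta+o(1))n}.$$

Fix such a set, and disregard the $o(m)$ patterns that occur in more than $n^{2\zeta}$ pairs. For the remaining patterns, the order of the relevant endpoints is determined by the signs of $O(mn^{4\zeta})$ affine functions of $(d_1,\dots,d_n,t_1)$. Given this order, firing in $[t_1-1,t_1]$ is determined by the signs of $O(mn^{2\zeta})$ affine functions of $(w_1,\dots,w_n,\theta)$. This leaves $n^{(6\zeta+o(1))n}$ possibilities. Altogether, firing before $t_1$ is described, up to $o(m)$ entries, by one of $n^{8\zeta n}$ vectors. The same holds for firing after $t_2$.

*Conclusion.* With high probability there is a list of at most $(Kn^{19\zeta})^n$ vectors such that the output vector of every neuron is within Hamming distance $2\zeta m$ of the list. Let $H_2$ denote the binary entropy function. For $\zeta<1/6$, random labels are within distance $3\zeta m$ of the list with probability at most
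$$(Kn^{19\zeta})^n\,2^{(H_2(3\zeta)-1)m}.$$
This tends to 0 if $\zeta$ is small enough in terms of $\alpha$ and $\eta$. $\square$

The theorem does not cover weights of polynomial or larger range. For these, the count behind (1) gives $n^{(3+o(1))n}$ output vectors, and hence a bound that is larger by the constant factor $3/\alpha$.

## 3. Lower Bounds

We now show that the bound of Theorem 1 is attained by an efficient rule. It changes only the delays and uses only integer values.

**Theorem 2** *Let $0<\eta<1$, let $K\to\infty$ with $K\le n/\ln^{10}n$, and let $m=\lfloor(1-\eta)n\log_2K\rfloor$. There are positive weights with ratios $O(\ln^2n)$ and a threshold, all depending only on $\eta,n,K$, and a randomized algorithm with the following property. For every fixed choice of labels, given $m$ random patterns, the algorithm finds with high probability delays in $\{0,\dots,K-1\}$ for which the neuron stores all patterns. It uses $O(nm)$ arithmetic operations and $O(m)$ evaluations of the normal density and distribution function.*

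The algorithm controls the potential at the single time $t=K$. Two groups of connections with preset delays will ensure that no other time matters. We put $\rho=\eta/10$ and $\theta=\sum_iw_i/K$. We first describe how one delay is chosen, then how a block of delays acts on the patterns, and then how the blocks are scheduled.

Almost surely, $a_i^\mu=\lfloor K-x_i^\mu\rfloor$ is the only delay in $\{0,\dots,K-1\}$ for which the $i$-th pulse of pattern $\mu$ is present at time $K$. The $a_i^\mu$ are independent and uniform. Given feedback signals $\varepsilon_1,\dots,\varepsilon_m\in(-1,1)$, the *selection rule* sets $d_i=k$ with probability proportional to
$$\Lambda(k)=\prod_{\mu:\;a_i^\mu=k}(1+\varepsilon_\mu).$$

**Lemma 3** *Let the signals be fixed, with $\max_\mu|\varepsilon_\mu|\le1/\ln n$ and $\sum_\mu\varepsilon_\mu^2\le2(1-\rho)K\ln K$. Then the following hold for large $n$, uniformly in the signals and in $\mu\ne\nu$.*

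*(a) $\Pr(a_i^\mu=d_i)=(1+\chi_\mu\varepsilon_\mu)/K$, where $\chi_\mu=1-o(1)$.*

*(b) $\Pr(a_i^\mu=a_i^\nu=d_i)\le2/K^2$.*

*(c) The density of $x_i^\mu+d_i$ is at most $(1+3|\varepsilon_\mu|)/K$ everywhere, and at least $(1-3|\varepsilon_\mu|)/K$ on $(K-1,K]$.*

**Proof.** Let $\pi$ be the distribution that the rule would use without pattern $\mu$. It is independent of $x_i^\mu$. If $a_i^\mu=j$, the rule selects $k$ with probability
$$\pi(k)\,\frac{1+\varepsilon_\mu\mathbf 1[k=j]}{1+\varepsilon_\mu\pi(j)}.$$
The fraction lies between $1-3|\varepsilon_\mu|$ and $1+3|\varepsilon_\mu|$. Summing over $k$ gives (c), and removing two patterns in the same way gives (b). Taking $k=j$ and averaging over $j$ gives the identity in (a) with
$$\chi_\mu=\mathbb E\sum_k\frac{\pi(k)(1-\pi(k))}{1+\varepsilon_\mu\pi(k)}.$$
It remains to show that $\max_k\pi(k)\to0$ in probability.

Form $\Lambda$ without pattern $\mu$, and let $U_k=\Lambda(k)/\mathbb E\Lambda(k)$. For $q=1+\rho$ we have
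$$\ln\mathbb EU_k^q=\sum_{\nu\ne\mu}\left[\ln\Big(1+\frac{(1+\varepsilon_\nu)^q-1}{K}\Big)-q\ln\Big(1+\frac{\varepsilon_\nu}K\Big)\right]\le(1+o(1))\frac{q(q-1)}{2K}\sum_\nu\varepsilon_\nu^2 .$$
The right-hand side is at most $(\rho-\rho^3+o(1))\ln K$. With $M=K^{1-\rho^2/2}$, it follows that
$$\mathbb E\big[U_k\mathbf 1[U_k>M]\big]\le M^{-\rho}\,\mathbb EU_k^q=o(1).$$
Hence the terms $U_k>M$ add up to $o(K)$ in probability. In particular, $\max_kU_k=o(K)$ in probability.

For $k\ne l$,
$$\mathbb E\,U_kU_l=\prod_{\nu\ne\mu}\frac{1+2\varepsilon_\nu/K}{(1+\varepsilon_\nu/K)^2}\le1.$$
So the sum of the terms $U_k\le M$ has mean $(1-o(1))K$ and second moment at most $K^2+KM$. By Chebyshev's inequality it is $(1+o(1))K$ in probability. Since $\pi(k)=U_k/\sum_lU_l$, the claim follows. $\square$

At any point of the algorithm, the *margin* of pattern $\mu$ is
$$Y_\mu=y_\mu\sum_iw_i\big(\mathbf 1[a_i^\mu=d_i]-1/K\big),$$
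where the sum runs over the connections trained so far. A *stage* is specified by a size $b\ge n/\ln^2n$, a scale $\sigma>0$ and a function $u$. It takes $b$ fresh connections, all of weight $\sigma\sqrt{K/b}$. It applies the selection rule to each of them independently, with the signals
$$\varepsilon_\mu=y_\mu\,u(Y_\mu)\sqrt{K/b}$$
computed from the margins at the start of the stage. The stage is *admissible* if
$$\max_\mu|u(Y_\mu)|\le\ln^2n\qquad\text{and}\qquad\sum_\mu u(Y_\mu)^2\le2(1-\rho)\,b\ln K.\tag{5}$$
If it is not admissible, it is run with $u=0$. In either case Lemma 3 applies conditionally on the earlier stages, because the spike times of fresh connections have not been inspected.

We say that the margins *follow* a square-integrable random variable $V$ if $\frac1m\sum_\mu\psi(Y_\mu)\to\mathbb E\psi(V)$ in probability for every continuous $\psi$ of at most quadratic growth. Below, $G,G_1,G_2,\dots$ are independent standard normal variables.

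**Lemma 4** *A stage changes $Y_\mu$ to $Y_\mu+\sigma(\chi_\mu u(Y_\mu)+Z_\mu)$, where $\Pr(|Z_\mu|\ge z)\le6e^{-z}$ for all $z\ge0$, conditionally on the earlier stages. Suppose further that $\sigma$ and $u$ do not depend on $n$, that $u$ is Lipschitz, and that the stage is admissible with high probability. If the old margins follow $V$, then the new margins follow $V+\sigma(u(V)+G)$, with $G$ independent of $V$.*

**Proof.** Condition on the earlier stages. Let $N_\mu$ count the connections of the stage with $a_i^\mu=d_i$, and put $Z_\mu=y_\mu(N_\mu-\mathbb EN_\mu)\sqrt{K/b}$. The update formula is Lemma 3(a). The variable $Z_\mu$ has variance $1+o(1)$ and is a sum of independent centered terms bounded by $\sqrt{K/b}=o(1)$. Thus $\mathbb Ee^{\pm Z_\mu}\le3$, which gives the tail bound.

By Lemma 3(b), $\operatorname{Cov}(Z_\mu,Z_\nu)=O(1/K)$ for $\mu\neq\nu$. The central limit theorem shows that $(Z_\mu,Z_\nu)$ tends in law to $(G_1,G_2)$, uniformly in $\mu\ne\nu$ and in the conditioning.

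Let $\psi$ be bounded and Lipschitz. The variables $\psi(Y_\mu+\sigma u(Y_\mu)+\sigma Z_\mu)$ then have pairwise covariances $o(1)$, and their means change by $o(1)$ when $Z_\mu$ is replaced by $G$. Chebyshev's inequality gives the required limit for their average. Restoring the factors $\chi_\mu$ changes this average by $o(1)$ in probability.

Finally, the new margins are $O(1+|Y_\mu|+|Z_\mu|)$. The hypothesis on the old margins and the tail bound allow us to pass to all $\psi$ of quadratic growth by truncation. $\square$

By (5), a stage needs about $\frac12\mathbb Eu(V)^2\cdot m/\ln K$ connections. The next lemma makes almost all margins positive while these factors $\frac12\mathbb Eu(V)^2$ add up to little more than $\ln2$, that is, one bit per pattern.

**Lemma 5** *For every $\gamma>0$ there are $\sigma>0$ and positive Lipschitz functions $u_1,\dots,u_r$ such that the variables $V_0=0$, $V_s=V_{s-1}+\sigma(u_s(V_{s-1})+G_s)$ and the numbers $c_s=\frac12\mathbb Eu_s(V_{s-1})^2$ satisfy*
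$$\sum_{s=1}^rc_s\le(1+\rho)\ln2\qquad\text{and}\qquad\mathbb E(\gamma-V_r)_+^2\le\gamma^3.$$

**Proof.** Let $\Phi$ be the normal distribution function, and put
$$h(t,y)=\Phi\big(y/\sqrt{1-t}\big),\qquad v=\partial_y\ln h.$$
Let $X$ be Brownian motion started at 0 and conditioned on $X_1>0$. By Doob's transform, $dX=v(t,X)\,dt+dW$ for a Brownian motion $W$. Since $\partial_th+\frac12\partial_y^2h=0$, Itô's formula gives $d\ln h(t,X)=\frac12v^2\,dt+v\,dW$. Hence, for $T<1$,
$$\tfrac12\,\mathbb E\int_0^Tv(t,X_t)^2\,dt=\mathbb E\ln h(T,X_T)-\ln h(0,0)\le\ln2 .$$
As $X_1$ is distributed like $|G|$, we have $\mathbb E(\gamma-X_1)_+^2<\gamma^3/3$. Fix $T<1$ with $\mathbb E(\gamma-X_T)_+^2<\gamma^3/2$.

The derivative of $\Phi'/\Phi$ lies in $(-1,0)$. So for $t\le T$ the function $v$ is Lipschitz in $y$, and $|\partial_tv|=O(1+|y|)$. Put $\sigma=\sqrt{T/r}$ and $u_s(y)=\sigma\,v((s-1)T/r,y)$. Then $(V_s)$ is the Euler scheme for $X$. It converges in mean square, uniformly over the grid times, as $r\to\infty$ [10, Theorem 10.2.2]. Any sufficiently large $r$ has both properties. $\square$

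**Proof of Theorem 2.** Choose a constant $Q\ge3$ such that $3072\cdot4^je^{-Q2^j}\le\rho$ for all $j\ge1$. Put $\gamma=\rho/(512Q^2)$ and apply Lemma 5. Let
$$\gamma_j=\gamma2^{-j},\qquad\sigma_j=\gamma4^{-j}/Q,\qquad j_*=\lceil\log_2\ln n\rceil,\qquad\omega=\sqrt{K/n}\le\ln^{-5}n.$$
The connections are used as follows.

1. For $s=1,\dots,r$, run a *main stage* with size $\lceil(1+2\rho)c_sm/\ln K\rceil$, scale $\sigma$ and function $u_s$.
2. For $j=1,\dots,j_*$, run a *correction stage* with size $\lceil\rho n2^{-j}\rceil$, scale $\sigma_j$ and function $u(y)=2(\gamma_{j-1}-y)_+/\sigma_j$.
3. The remaining connections are *preset*. They have weight $\omega/\ln^2n$. Half of them get delay $0$ and the others get delay $K-1$.

The main stages use at most $(1-7\rho)n+r$ connections, and the correction stages at most $\rho n+j_*$. Each preset group therefore has at least $2\rho n$ members. All weights are fixed in advance and lie between $\omega/\ln^2n$ and $O(\omega)$. Training a connection and updating the margins takes $O(m+K)=O(m)$ operations, which gives the running time.

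*All stages are admissible.* By Lemma 4, with high probability $|Z_\mu|\le3\ln n$ for all patterns in all stages. Assume this event. Throughout the constantly many main stages, the margins are $O(\ln n)$. So the first condition in (5) holds in these stages and in the first correction stage.

Suppose that the margins follow $V_{s-1}$ before main stage $s$. Then $\sum_\mu u_s(Y_\mu)^2=(2c_s+o(1))m$ in probability. Since $(1-\rho)(1+2\rho)>1$, the stage is admissible with high probability, and the new margins follow $V_s$. By induction they follow $V_r$ after the main stages.

If correction stage $j$ is admissible, then $\chi_\mu\ge\frac12$ shows that it leaves $Y_\mu\ge\gamma_{j-1}+\sigma_jZ_\mu$. Consequently
$$(\gamma_j-Y_\mu)_+\le\sigma_j\big(|Z_\mu|-Q2^j\big)_+ .\tag{6}$$
In particular, the next stage has $|u(Y_\mu)|\le24\ln n$.

Let $D_j=\sum_\mu(\gamma_j-Y_\mu)_+^2$ after $j$ correction stages. In stage $j+1$ we have $\sum_\mu u(Y_\mu)^2=64D_j/\sigma_j^2$. As $m\le2n\ln K$, this stage satisfies the second condition in (5) whenever
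$$D_j/m\le\rho\,2^{-j}\sigma_j^2/256.\tag{7}$$

For $j=0$, the left-hand side of (7) tends in probability to a limit of at most $\gamma^3$, which is half the right-hand side. For $j\ge1$, the tail bound gives
$$\mathbb E\big(|Z_\mu|-Q2^j\big)_+^2\le12e^{-Q2^j}\le\rho\,4^{-j}/256,$$
and the same bound holds with $G$ in place of $Z_\mu$. By (6) and Markov's inequality, the probability that all stages so far are admissible and (7) fails at index $j$ is at most $2^{-j}$.

For each fixed $j$ this probability tends to 0. Indeed, Lemma 4 applies inductively to the first $j$ correction stages, and shows that $D_j/m$ tends in probability to at most half the right-hand side of (7). By dominated convergence, the sum of these probabilities over all $j$ tends to 0.

So with high probability every stage is admissible. Since $Q2^{j_*}\ge3\ln n$, inequality (6) then yields $Y_\mu\ge\gamma_{j_*}\ge\gamma/(2\ln n)$ for all $\mu$.

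Let $P^\mu$ denote the potential on pattern $\mu$. By Bernstein's inequality, with high probability the contribution of the preset connections to $P^\mu(K)$ is within $O(\ln^{-3/2}n)$ of its mean for all $\mu$. By the choice of $\theta$ we conclude that
$$y_\mu\big(P^\mu(K)-\theta\big)\ge\frac{\gamma}{3\ln n}\qquad\text{for all }\mu.\tag{8}$$
Thus the neuron fires on every positive pattern.

*The neuron is silent on negative patterns.* Fix $\mu$ and $t\in\Gamma$, and put $\tau=\min\{1,|t-K|\}$. Write $P^\mu(t)-P^\mu(K)=\sum_i\xi_i$, where $\xi_i$ is the contribution of connection $i$. We reveal the connections, with their spike times and delays, in the order in which they are used.

Each of the windows $(t-1,t]$ and $(K-1,K]$ has a part of length $\tau$ outside the other. By Lemma 3(c), for a trained connection the conditional mean of $\xi_i$ is at most $6w_i|\varepsilon_\mu|\tau/K$. Over a stage of scale $\sigma'$ these means add up to at most $6\sigma'\tau\ln^2n$. The scales of all stages have a bounded sum, so the trained connections contribute $O(\tau\ln^2n)$.

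For a preset connection, the arrival time is uniform on $[0,K]$ or on $[K-1,2K-1]$. Both intervals contain $(K-1,K]$, so $\mathbb E\xi_i\le0$. Moreover, $\mathbb E\xi_i=-w_i\tau/K$ for the first group if $t\ge K$, and for the second group if $t\le K$. The preset connections therefore contribute at most $-\lambda\tau$, where
$$\lambda=\frac{2\rho n}{K}\cdot\frac{\omega}{\ln^2n}=\frac{2\rho}{\omega\ln^2n}\ge2\rho\ln^3n.$$

For large $n$, all conditional means thus add up to at most $-\lambda\tau/2$. The conditional variances add up to $O(n\omega^2\tau/K)=O(\tau)$, and $|\xi_i|=O(\omega)$. By Bernstein's inequality, with high probability we have for all $\mu$ and all $t\in\Gamma$
$$P^\mu(t)-P^\mu(K)\le-\frac{\lambda\tau}2+O\big(\sqrt{\tau\ln n}+\omega\ln n\big)\le O\Big(\frac{\ln n}{\lambda}+\omega\ln n\Big)=O(\ln^{-2}n).$$

With high probability, the spike times within each pattern are more than $n^{-5}$ apart modulo 1. As the delays are integers, every nonzero value of $P^\mu$ is then taken on $\Gamma$. Together with (8), this shows that the potential of every negative pattern stays below $\theta$ at all times. $\square$

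Multiplying all weights and the threshold by the same positive factor does not change the output. Theorems 1 and 2 therefore determine the capacity.

**Corollary 6** *Let $K=\lfloor n^\alpha\rfloor$ with $0<\alpha<1$, and let $\ln^3n\le R\le n^{o(1)}$. Spiking neurons with $n$ connections, delays in $[0,K]$ and weights satisfying $1\le|w_i|\le R$ have capacity $(1+o(1))\,n\log_2K$. Every fixed fraction less than one of this capacity is reached in linear time by adjusting only the delays.*

In particular, the order $n\log n$ of the VC dimension [12] is reached efficiently on random inputs.

Finally, a network whose only programmable parameters are $n$ delays with $K$ possible values each computes at most $K^n$ functions. Its capacity is thus at most $n\log_2K+1$. For real-valued delays the VC dimension grows with the depth [14], but at this finite resolution Theorem 2 shows that depth cannot improve the leading term of the capacity.

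**Corollary 7** *Let $K\to\infty$ with $K\le n/\ln^{10}n$. Consider all networks of spiking neurons, of any size and depth, whose only programmable parameters are $n$ delays in $\{0,\dots,K-1\}$. The largest capacity of such a network is $(1+o(1))\,n\log_2K$, and it is attained asymptotically by a single neuron.*

## References

[1] C. Baldassi, A. Braunstein and R. Zecchina. Theory and learning protocols for the material tempotron model. arXiv:1309.0393, 2013.

[2] V. Chernozhukov, D. Chetverikov and K. Kato. Central limit theorems and bootstrap in high dimensions. *Annals of Probability* **45**, pp. 2309–2352, 2017.

[3] T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers* **14**, pp. 326–334, 1965.

[4] B. Derrida. Random-energy model: An exactly solvable model of disordered systems. *Physical Review B* **24**, pp. 2613–2626, 1981.

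[5] A. El Alaoui and M. Sellke. Algorithmic pure states for the negative spherical perceptron. *Journal of Statistical Physics* **189**, article 27, 2022.

[6] D. A. Freedman. On tail probabilities for martingales. *Annals of Probability* **3**, pp. 100–118, 1975.

[7] I. Hammouamri, I. Khalfaoui-Hassani and T. Masquelier. Learning delays in spiking neural networks using dilated convolutions with learnable spacings. arXiv:2306.17670, 2023.

[8] S. Hussain, A. Basu, R. Wang and T. J. Hamilton. Delay learning architectures for memory and classification. arXiv:1311.1294, 2013.

[9] J. H. Kim and J. R. Roche. Covering cubes by random half cubes, with applications to binary neural networks. *Journal of Computer and System Sciences* **56**, pp. 223–252, 1998.

[10] P. E. Kloeden and E. Platen. *Numerical Solution of Stochastic Differential Equations.* Springer, Berlin, 1992.

[11] J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. Henri Poincaré Probab. Stat.* **49**, pp. 885–899, 2013.

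[12] W. Maass and M. Schmitt. On the complexity of learning for spiking neurons with temporal coding. *Information and Computation* **153**, pp. 26–46, 1999.

[13] R. Rubin, R. Monasson and H. Sompolinsky. Theory of spike timing-based neural classifiers. *Physical Review Letters* **105**, 218102, 2010.

[14] M. Schmitt. VC dimension bounds for networks of spiking neurons. In *Proc. European Symposium on Artificial Neural Networks*, 1999.

[15] J. Šíma and J. Sgall. On the nonlearnability of a single spiking neuron. *Neural Computation* **17**, pp. 2635–2647, 2005.

[16] E. C. Song, P. Cuff and H. V. Poor. The likelihood encoder for lossy compression. *IEEE Trans. Information Theory* **62**, pp. 1836–1849, 2016.

[17] R. Venkataramanan, T. Sarkar and S. Tatikonda. Lossy compression via sparse linear regression: Computationally efficient encoding and decoding. *IEEE Trans. Information Theory* **60**, pp. 3265–3278, 2014.
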